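\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Spdm}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xu}{\underline{\mathbf{x}}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HLap}{\mathcal{H}^{\mathrm{Lap}}}
\newcommand{\kLap}{\boldsymbol{k}^{\mathrm{Lap}}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{On the Global Convergence of SGD for ReLU Networks\\ outside the Kernel Regime}
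\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide ReLU network trained in the kernel regime learns in the Reproducing Kernel Hilbert Space (RKHS) of the Laplace kernel. In the mean-field regime, where the network learns features, it has not been known whether unmodified training approaches the optimal risk for general targets. We prove that it does. We train both layers of a two-layer ReLU network with bias by one-pass stochastic gradient descent (SGD), from a standard Gaussian initialization, without regularization, added noise or re-initialization. For all bounded labels and every input distribution with a bounded density on the sphere, SGD with a small constant step size is consistent. In fixed dimension, any width above a polynomial in the number of samples suffices. If the step size is enlarged periodically, the network competes with every function in the RKHS of the Laplace kernel at a polynomial rate. For uniform inputs in high dimension and exponential width, it also competes with every two-layer network of bounded weights using polynomially many samples, which no rotation invariant kernel method can do. The proof shows that SGD supplies itself with new neurons, by waking up neurons that no earlier sample has activated.
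\end{abstract}

\section{Introduction}

The best understood description of a wide neural network is as a kernel method. Under a suitable scaling, its weights barely move and gradient descent performs regression with the Neural Tangent Kernel (NTK) \cite{jacot}. Geifman et al.\ \cite{geifman} proved that on the sphere the NTK of a two-layer ReLU network with bias has the same RKHS as the Laplace kernel, and this holds at every depth \cite{biettibach,chenxu}. As a result, such a network can learn any target, and it learns a harmonic of frequency $q$ in time polynomial in $q$ \cite{basri}. It also inherits the limitations of kernel methods in high dimension \cite{ghorbani}.

These conclusions rest on a scaling that prevents the network from learning features \cite{lazy}. What is left of them when the features do move? The standard model for this question is the two-layer network in the mean-field scaling \cite{chizatbach,mei,rotskoff,sirignano}. One hopes that this network learns whatever its kernel learns, and more. However, its risk has spurious stationary points, and even convergence to the optimal risk has remained open. The known general theorems assume that training converges, start it close to a solution, or add noise or new neurons to the algorithm.

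We answer the question for one-pass SGD on ReLU networks with bias and inputs on the sphere $\Spdm$. Our main result (Theorem~\ref{thm:consistent}) is that SGD with a constant step size reaches the Bayes risk. Nothing is assumed about the trajectory, and the labels need only be bounded. We then consider a schedule in which an occasional step is longer than the others. With it the network learns every function in the RKHS of the Laplace kernel from a number of samples polynomial in the RKHS norm, the dimension and the inverse accuracy (Theorem~\ref{thm:laplace}). In particular, the polynomial dependence on frequency survives feature learning. Finally, the same algorithm learns every fixed bounded continuous function of finitely many linear projections from $d^{C}$ samples, where $C$ does not depend on the function (Theorem~\ref{thm:ridge} and Corollary~\ref{cor:multi}). Neither NTK nor the Laplace kernel can do this.

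The proofs use a feature of SGD that its gradient flow limit does not have. A ReLU with bias is active on a spherical cap, and it does not move until a sample falls in that cap. Every new sample lies in a cap that contains no earlier sample. So at every step some neurons are about to move for the first time, and we show that some of them are thrown to useful positions.

\section{Related Works}

In the kernel regime, the spectrum and RKHS of NTK were determined in \cite{basri,biettibach,chenxu,geifman}, and optimal rates for SGD were proved in \cite{nitandasuzuki}. Those rates are far better than ours, but they concern networks that stay close to their linearization.

In the mean-field regime, Chizat and Bach \cite{chizatbach} proved for homogeneous models that \emph{if} the infinite-width gradient flow converges, then its limit is a global minimizer. Conditional theorems of this kind were later obtained for ReLU \cite{wojtowytsch} and for further models \cite{petit}. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{ccc} recently proved polynomial convergence of the ReLU flow for uniform inputs and nonnegative output weights, provided that the initial loss is small. Global results are available for special data, such as linearly independent inputs \cite{chenbruna} or the XOR target \cite{glasgow}. Some hypothesis on the data and the initialization is needed: training can fail at every width on a finite data set \cite{boursier}, or when the biases start at zero \cite{holzmuller}.

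A second line of work changes the dynamics. Langevin noise gives convergence for an entropy regularized objective \cite{chizatmfl,mei,nitandawu}, and birth--death terms are studied in \cite{birthdeath}. The work closest to ours is that of Wei, Lee, Liu and Ma \cite{wei}. They continually re-initialize a small fraction of the neurons of an infinitely wide network, and prove that the resulting flow minimizes a regularized loss in polynomial time. From \cite{chizatbach,wei} we take the idea that a homogeneous neuron correlated with the residual grows exponentially, so that a tiny population of such neurons forces the residual to change. Our contribution is to show that ordinary SGD creates this population by itself, and to carry out the argument at finite width, in discrete time and for the nonsmooth ReLU.

Two-layer networks of bounded weights adapt to low-dimensional structure if they can be optimized \cite{bach}, while rotation invariant kernels do not \cite{ghorbani}. In the usual analyses of one-pass SGD for such targets, the exponent of $d$ in the sample size depends on the target \cite{abbe,benarous}, and there are corresponding lower bounds \cite{barzilai}. Our exponent does not depend on the target, at the price of a width exponential in $d\log d$.

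\section{SGD vs.\ the Laplace Kernel}

We compare the trained network with the Laplace kernel in three stages: consistency, rates on the RKHS, and targets that are hard for kernels. The proofs are given in the appendix.

\subsection{Preliminaries}

Let $(\x,y)$ be a random pair in $\Spdm\times[-1,1]$, with $d\ge2$. We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm of its distribution, and $|\cdot|$ for the Euclidean norm. The risk $R(f)=\frac12\E(y-f(\x))^2$ is minimized by $f^*(\x)=\E[y\mid\x]$. To include the bias we use the unit vector $\xb=(\x,1)/\sqrt2\in\Real^{d+1}$. We assume that the inputs do not concentrate near an affine hyperplane.

\begin{assumption}\label{as:slab}
There is $A\ge1$ such that $\Prob(|\uu^T\xb|\le t)\le A\sqrt t$ for all unit vectors $\uu\in\Real^{d+1}$ and all $t\ge0$.
\end{assumption}

The uniform distribution satisfies this with $A=O(\sqrt d)$ (Appendix~\ref{app:basic}). Hence so does every distribution with a bounded density, with a larger $A$. The density need not be smooth or bounded from below.

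\textbf{The network}. With $\sigma(t)=\max\{t,0\}$, the network of width $N$ is
\[
f_\Theta(\x)=\frac1N\sum_{i=1}^N a_i\,\sigma(\uu_i^T\xb),\qquad \Theta=(a_i,\uu_i)_{i=1}^N .
\]
The neurons $(a_i,\uu_i)$ are initialized independently from $\mathcal N(0,I_{d+2})$.

\textbf{Training}. Given independent samples $(\x_k,y_k)$, $k=0,\dots,n-1$, let $f_k=f_{\Theta_k}$ and $e_k=y_k-f_k(\x_k)$. Step $k$ updates every neuron by
\begin{equation}\label{eq:sgd}
a_{k+1}=a_k+\eta_ke_k\,\sigma(\uu_k^T\xb_k),\qquad
\uu_{k+1}=\uu_k+\eta_ke_k\,a_k\one[\uu_k^T\xb_k>0]\,\xb_k .
\end{equation}
This is SGD on the squared loss with the mean-field learning rate $N\eta_k$. The output is the last iterate $f_n$. We consider two schedules.
\begin{enumerate}
\item \emph{Constant}: $\eta_k=n^{-0.99}$ for all $k$.
\item \emph{Cyclic}: $\eta_k=n^{-0.98}$ if $k$ is a multiple of $\lceil n^{0.02}\rceil$ (a \emph{long step}), and $\eta_k=n^{-0.99}$ otherwise.
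\end{enumerate}
Neither schedule depends on the data or on the width. The long steps make up a vanishing fraction of $\sum_k\eta_k$.

\textbf{The Laplace kernel}. For $c>0$, let $\HLap$ be the RKHS of $\kLap(\x,\z)=e^{-c|\x-\z|}$ on $\Spdm$. Under the uniform measure, the eigenvalue of $\kLap$ on the spherical harmonics of degree $q$ is positive for every $q$ and has order $q^{-d}$ \cite[Theorem~2]{geifman}. Thus $\HLap$ contains all polynomials, and for fixed $d$ and $c$ a polynomial $F$ of degree at most $q\ge1$ satisfies
\begin{equation}\label{eq:polynorm}
\|F\|_{\HLap}=O(q^{d/2})\,\|F\|_\infty .
\end{equation}

\subsection{SGD with a constant step size}

\begin{theorem}\label{thm:consistent}
Fix $d\ge2$ and a distribution of $(\x,y)$ that satisfies Assumption~\ref{as:slab}. Run SGD with the constant schedule and any widths $N=N_n\ge n^{10(d+2)}$. Then $R(f_n)\to R(f^*)$ in probability as $n\to\infty$.
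\end{theorem}

There is no upper bound on the width, and no restriction on how far the neurons travel. The proof works directly with the finite network and has three parts.

First, we cut the run into long windows and show that in most of them the residual $r_k=y-f_k(\x)$ hardly changes. We call these windows quiet. The weights may become large during training, so slow motion of the weights does not suffice for this. We use a second order estimate based on Assumption~\ref{as:slab}.

Second, a neuron that is correlated with the residual at the start of a quiet window grows exponentially throughout the window, provided that single steps are small relative to its input weights. The norm of $\Theta_k$ grows only polynomially. So quiet windows can rarely begin with even a fraction $n^{-O(d)}$ of such neurons.

Third, we show that SGD produces them. Consider a neuron whose initial input weights are a tiny multiple of $(\x_k,-1+\rho)$, with $\rho>0$ very small. Its cap contains $\x_k$ and no earlier sample, so it is untouched until step $k$. That step adds a multiple of $(\x_k,1)$ of comparable size. Depending on its initial scale, the neuron lands in any desired direction $(\x_k,h-1)$ with $0<h<2$. If the push comes from a run of nearby samples, or from one long step, the subsequent steps are relatively small and the second part applies.

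\subsection{SGD vs.\ the Laplace kernel in $\Spdm$}

The argument above shows that the residual is usually almost uncorrelated with neurons centered at data points. To express this, let $(\x',y')$ be an independent copy of $(\x,y)$ and put
\[
\mathcal E_r(h)=\E\big[r(\x,y)\,r(\x',y')\,\sigma(\x^T\x'-1+h)\big],\qquad
\Gamma(r)=\max_{0\le h\le2}\mathcal E_r(h).
\]
The Laplace kernel is a constant plus a positive mixture of exactly these neurons. This gives the following bound.

\begin{lemma}\label{lem:laplace}
If $\|r\|_2\le3$ and $\Gamma(r)\le100\gamma$ with $0<\gamma\le1$, then
\[
|\langle r,F\rangle_2|\le10\sqrt{1+c}\;\gamma^{1/6}\|F\|_{\HLap}\qquad\text{for all }F\in\HLap .
\]
\end{lemma}

With the cyclic schedule we can take $\gamma$ polynomially small, and we obtain a rate.

\begin{theorem}\label{thm:laplace}
There are absolute constants $\alpha,C_0>0$ with the following property. Suppose that Assumption~\ref{as:slab} holds, $n\ge(Ad)^{C_0}$ and $N\ge n^{10(d+2)}$. Then with probability at least $1-n^{-\alpha}$, SGD with the cyclic schedule satisfies
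\[
R(f_n)\le\inf_{F\in\HLap}\Big\{R(F)+\big(1+\sqrt{1+c}\,\|F\|_{\HLap}\big)\,n^{-\alpha}\Big\}.
\]
\end{theorem}

Up to the value of $\alpha$, this is the usual form of the guarantee for regression with the Laplace kernel. It holds here although the tangent kernel of the network changes during training. By \eqref{eq:polynorm}, a bounded target of frequency at most $q$ is learned to constant accuracy in $q^{O(d)}$ steps, compared with time of order $q^d$ in the kernel regime.

\begin{corollary}\label{cor:lip}
Fix $d$ and a distribution that satisfies Assumption~\ref{as:slab}, with $f^*$ Lipschitz on $\Spdm$. In the setting of Theorem~\ref{thm:laplace}, $R(f_n)-R(f^*)=O(n^{-4\alpha/(d+4)})$ with probability at least $1-n^{-\alpha}$. In particular, excess risk $\epsilon$ is reached with sample size, width and running time polynomial in $1/\epsilon$.
\end{corollary}

\subsection{SGD vs.\ the Laplace kernel in high dimension}

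In high dimension the samples are nearly orthogonal. A cap that isolates $\x_k$ then need not be centered at $\x_k$, and its axis can be close to almost any prescribed direction. The network therefore competes with a much larger class of functions.

\begin{theorem}\label{thm:ridge}
There are absolute constants $\alpha,C_1,C_2>0$ with the following property. Let $\x$ be uniform on $\Spdm$, $n\ge d^{C_1}$ and $N\ge n^{10(d+2)}$. Let $B\ge1$, and let
\[
F(\x)=\sum_j a^*_j\,\sigma\big(\sqrt d\,\w_j^T\x+b_j\big),\qquad |\w_j|=1,\quad |b_j|\le B,\quad \sum_j|a^*_j|\le B,
\]
be a network of any finite width. Then with probability at least $1-n^{-\alpha}$, SGD with the cyclic schedule satisfies
\[
R(f_n)\le R(F)+C_2\,\frac{B\,(B+\sqrt{\log n})}{\sqrt d}.
\]
\end{theorem}

\begin{corollary}\label{cor:multi}
Fix a continuous function $\Phi:\Real^m\to[-1,1]$. Let $\x$ be uniform on $\Spdm$ and $y=\Phi(\sqrt d\,U\x)$, where $U\in\Real^{m\times d}$ has orthonormal rows. With $n=\lceil d^{C_1}\rceil$, $N\ge n^{10(d+2)}$ and the cyclic schedule, $R(f_n)\to0$ in probability as $d\to\infty$.
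\end{corollary}

For comparison, fix an integer $q$. With $n\le d^q$ samples, a rotation invariant kernel method is asymptotically no more accurate than the best polynomial of degree $q$ \cite{ghorbani}. A bounded nonconstant $\Phi$ is not a polynomial. For such $\Phi$ the risks of NTK and of the Laplace kernel therefore stay bounded away from zero at every polynomial sample size.

\section{Conclusions}

For two-layer ReLU networks on the sphere, global convergence of SGD does not require the kernel regime. With a cyclic step size, the network learns what the Laplace kernel learns at a polynomially related sample size, and it also learns targets that the kernel cannot learn from polynomially many samples.

Our results have clear limits. The exponents are far from practical: the proof gives $\alpha$ just below $1/24000$, and we have not tried to improve it. The width is polynomial only in fixed dimension. For the constant schedule we prove convergence but no polynomial rate. The argument relies on discrete steps and fresh samples, so it does not decide the convergence of gradient flow or of multi-pass training. Extending it to deeper networks is a further problem.

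\section*{Broader impact}
This is a mathematical study of an existing training method, and we do not foresee direct societal consequences.

{\small
\begin{thebibliography}{99}\itemsep=-1pt

\bibitem{abbe} E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In \emph{COLT}, 2023.

\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.

\bibitem{barzilai} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

\bibitem{basri} R.~Basri, D.~Jacobs, Y.~Kasten, and S.~Kritchman. The convergence rate of neural networks for learned functions of different frequencies. In \emph{NeurIPS}, 2019.

\bibitem{benarous} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 22, 2021.

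\bibitem{biettibach} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.

\bibitem{boursier} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

\bibitem{chenxu} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. In \emph{ICLR}, 2021.

\bibitem{chenbruna} Z.~Chen, E.~Vanden-Eijnden, and J.~Bruna. On feature learning in neural networks with global convergence guarantees. In \emph{ICLR}, 2022.

\bibitem{chizatmfl} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.

\bibitem{chizatbach} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.

\bibitem{ccc} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

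\bibitem{lazy} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem{duhulee} S.~S.~Du, W.~Hu, and J.~D.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. In \emph{NeurIPS}, 2018.

\bibitem{geifman} A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs, and R.~Basri. On the similarity between the Laplace and neural tangent kernels. In \emph{NeurIPS}, 2020. arXiv:2007.01580.

\bibitem{ghorbani} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49, 2021.

\bibitem{glasgow} M.~Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. In \emph{ICLR}, 2024.

\bibitem{holzmuller} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{JMLR}, 23, 2022.

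\bibitem{hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4, 1991.

\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem{mei} S.~Mei, A.~Montanari, and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.

\bibitem{newman} D.~J.~Newman and H.~S.~Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.

\bibitem{nitandasuzuki} A.~Nitanda and T.~Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. In \emph{ICLR}, 2021.

\bibitem{nitandawu} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. In \emph{AISTATS}, 2022.

\bibitem{petit} R.~Petit, C.~Poon, and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

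\bibitem{birthdeath} G.~Rotskoff, S.~Jelassi, J.~Bruna, and E.~Vanden-Eijnden. Global convergence of neuron birth-death dynamics. arXiv:1902.01843, 2019.

\bibitem{rotskoff} G.~Rotskoff and E.~Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm.\ Pure Appl.\ Math.}, 75, 2022.

\bibitem{sirignano} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J.\ Appl.\ Math.}, 80, 2020.

\bibitem{wei} C.~Wei, J.~D.~Lee, Q.~Liu, and T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. In \emph{NeurIPS}, 2019.

\bibitem{wojtowytsch} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

\end{thebibliography}
}

\clearpage
\appendix

\section{Notation and Basic Estimates}\label{app:basic}

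\paragraph{Scales.} Put
\[
\ell=n^{1/2000},\qquad T=\ell^{20}=n^{0.01},\qquad \eta=T/n=T^{-99},\qquad \bar\eta=T\eta=T^{-98},\qquad D=d+2 .
\]
Ordinary steps have size $\eta$. Long steps have size $\bar\eta$ and occur every $\lceil T^2\rceil$ steps. Throughout the appendix Assumption~\ref{as:slab} holds, $N\ge n^{10D}$, and
\begin{equation}\label{eq:large}
\ell\ge\max\{\ell_0,(Ad)^4\},
\end{equation}
where $\ell_0$ is a sufficiently large absolute constant. Since $Ad\ge2$, this follows from $n\ge(Ad)^{C_0}$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless stated otherwise. For both schedules $T\le\sum_k\eta_k\le2T$, and hence $\sum_k\eta_k^2\le2T^{-97}$. Let $\F_k$ be generated by $\Theta_0$ and the samples with index less than $k$. The residual is $r_k(\x,y)=y-f_k(\x)$, so $e_k=r_k(\x_k,y_k)$.

\paragraph{Parameter space.} We use the inner product $\langle\Theta,\Theta'\rangle=\frac1N\sum_i(a_ia_i'+\uu_i^T\uu_i')$ and its norm $\|\Theta\|$. Define
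\[
\nabla f_\Theta(\x)=\big(\sigma(\uu_i^T\xb),\ a_i\one[\uu_i^T\xb>0]\,\xb\big)_{i=1}^N .
\]
Then \eqref{eq:sgd} reads $\Theta_{k+1}=\Theta_k+\eta_ke_k\nabla f_{\Theta_k}(\x_k)$. We have $\|\nabla f_\Theta(\x)\|\le\|\Theta\|$ and $\langle\Theta,\nabla f_\Theta(\x)\rangle=2f_\Theta(\x)$. Moreover $|f_\Theta-f_{\Theta'}|\le\max\{\|\Theta\|,\|\Theta'\|\}\,\|\Theta-\Theta'\|$ pointwise. In particular,
\begin{equation}\label{eq:crude}
\|\Theta_k\|\le T\quad\Longrightarrow\quad \|r_k\|_\infty\le T^2\ \text{ and }\ \|\Theta_{k+1}-\Theta_k\|\le\eta_kT^3 .
\end{equation}

\paragraph{The uniform distribution.} Let $\uu=(\w,b)$ be a unit vector and $t<1/4$. If $|\w|\le1/2$, then $|\uu^T\xb|>t$ for every $\x$. Otherwise $|\uu^T\xb|\le t$ confines $\w^T\x/|\w|$ to an interval of length at most $6t$. For uniform $\x$, this has probability $O(\sqrt d\,t)$ if $d\ge3$ and $O(\sqrt t)$ if $d=2$. So Assumption~\ref{as:slab} holds with $A=O(\sqrt d)$.

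\medskip
We need three supporting lemmas. The first contains all that we use about the initialization.

\begin{lemma}\label{lem:init}
With probability at least $1-1/T$, all initial output weights are nonzero, $\|\Theta_0\|^2\le4d$, $\|r_0\|_2\le2$, and every closed ball in $\Real^D$ of radius $n^{-8}$ whose center has norm at most $2$ contains at least $n^{-9D}N$ initial neurons.
\end{lemma}

\begin{proof}
The variable $\|\Theta_0\|^2$ has mean $D\le2d$ and variance $2D/N$, and $\E\|f_0\|_2^2=1/(2N)$. So the first three claims fail with probability $O(1/N)$. Partition $\Real^D$ into cubes of diameter $n^{-8}$. At most $n^{9D}$ of them meet the ball of radius $2$ about the origin, and each of these has Gaussian measure at least $(2\pi D)^{-D/2}e^{-9/2}n^{-8D}\ge2n^{-9D}$. By the Chernoff bound they all contain at least $n^{-9D}N$ neurons, except with probability $n^{9D}\exp(-n^D/4)$. Each ball in the statement contains the cube that contains its center.
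\end{proof}

In Appendices~\ref{app:trajectory}--\ref{app:dormant} we fix an initialization with these properties, and probabilities refer to the samples.

\begin{lemma}\label{lem:linear}
Let $\Rem(\uu,\vv)=\sigma((\uu+\vv)^T\xb)-\sigma(\uu^T\xb)-\one[\uu^T\xb>0]\,\vv^T\xb$. This function of $\x$ is bounded by $|\vv|$, and it vanishes outside the set $X$ where $\one[\uu^T\xb>0]\ne\one[(\uu+\vv)^T\xb>0]$. We have
\begin{equation}\label{eq:gates}
\Prob(X)^{1/2}\le A\min\{1,|\vv|/|\uu|\}^{1/4},
\end{equation}
where the minimum is $1$ if $\uu=0$. Consequently, for all $\Theta=(a_i,\uu_i)_i$ and $\Delta=(a_i',\vv_i)_i$,
\begin{equation}\label{eq:linear}
\|f_{\Theta+\Delta}-f_\Theta-\langle\nabla f_\Theta,\Delta\rangle\|_2\le\|\Delta\|^2+\frac1N\sum_i|a_i|\,\|\Rem(\uu_i,\vv_i)\|_2 ,
\end{equation}
and $\|\Rem(\uu,\vv)\|_2\le A|\vv|\min\{1,|\vv|/|\uu|\}^{1/4}$.
\end{lemma}

\begin{proof}
Off $X$ the remainder is zero. On $X$ it equals $|(\uu+\vv)^T\xb|$, and both this quantity and $|\uu^T\xb|$ are at most $|\vv|$. Assumption~\ref{as:slab} gives \eqref{eq:gates}. The linearization error of one neuron is $a'\big(\sigma((\uu+\vv)^T\xb)-\sigma(\uu^T\xb)\big)+a\,\Rem(\uu,\vv)$, and its first term is at most $|a'||\vv|$ in absolute value.
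\end{proof}

The third lemma is a discrete form of the well-known balance between layers \cite{duhulee}.

\begin{lemma}\label{lem:balance}
For a given neuron let $Q_k=a_k^2-|\uu_k|^2$. If $\eta_k|e_k|\le1$, then
\[
Q_k-\eta_k^2e_k^2a_k^2\le Q_{k+1}\le\max\{Q_k,0\}.
\]
\end{lemma}

\begin{proof}
If $\uu_k^T\xb_k\le0$, the neuron does not move. Otherwise \eqref{eq:sgd} gives $Q_{k+1}=Q_k+\eta_k^2e_k^2\big((\uu_k^T\xb_k)^2-a_k^2\big)$. This implies the lower bound, and also $Q_{k+1}\le(1-\eta_k^2e_k^2)Q_k$.
\end{proof}

\section{The Trajectory of SGD}\label{app:trajectory}

Split $\{0,\dots,n-1\}$ into $W=\lfloor T/\ell\rfloor$ consecutive \emph{windows} whose sizes differ by at most one. We write a window as $I=\{s,\dots,t-1\}$. Each satisfies $\ell/2\le\sum_{k\in I}\eta_k\le2\ell$.

\begin{definition}
The window $I$ is \emph{quiet} if $\|r_s\|_2\le3$, $\|\Theta_k\|\le T$ for $s\le k\le t$, and $\|f_k-f_s\|_2\le1/\ell$ for all $k\in I$.
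\end{definition}

\begin{lemma}\label{lem:trajectory}
There is an event $\mathcal G$ of probability at least $1-1/T$ on which:
\begin{enumerate}
\item $\|\Theta_k\|\le3\sqrt T$, $\|r_k\|_2\le3$ and $R(f_n)\le R(f_k)+1/T$ for all $k\le n$;
\item $\sum_{k<n}\eta_k\langle r_k,f_k\rangle_2\ge-2d$;
\item at most $3T/\ell^2$ windows are not quiet.
\end{enumerate}
\end{lemma}

\begin{proof}
The usual descent estimate fails for neurons with $|\uu|$ of order $\eta|a|$, since one step can turn them through a large angle. We therefore follow a nearby network in which small input weights are shrunk.

\emph{Step 1: the shrunk network.} Let $\delta=T^{-15}$. For neuron $i$, with initial output weight $a_{i,0}$, put
\[
\delta_i=\delta|a_{i,0}|,\qquad m_i(\uu)=\sqrt{|\uu|^2+\delta_i^2},\qquad \psi_i(\uu)=\Big(1-\frac{\delta_i}{m_i(\uu)}\Big)\uu .
\]
Then $|\psi_i(\uu)-\uu|\le\delta_i$, and $\psi_i(\uu)^T\xb$ has the same sign as $\uu^T\xb$. Write $m=m_i(\uu)$. The Jacobian $\psi_i'(\uu)$ is symmetric, with eigenvalues $1-\delta_i/m$ and $1-(\delta_i/m)^3$. Hence
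\begin{equation}\label{eq:psi}
(1-\delta_i/m)\,\mathrm{Id}\preceq\psi_i'(\uu)\preceq\min\{1,3|\uu|/m\}\,\mathrm{Id},\qquad \|\psi_i''(\uu)\|\le C/m .
\end{equation}
Let $\tilde\Theta_k=(a_{i,k},\psi_i(\uu_{i,k}))_i$, and let $\tilde f_k,\tilde r_k,\tilde e_k$ be the corresponding network, residual and sample error. Let $\Pi_k$ be the operator that acts on neuron $i$ as $\mathrm{diag}(1,\psi_i'(\uu_{i,k}))$, and put
\[
V_k=\E_{\x,y}\big[\tilde r_k\nabla f_{\tilde\Theta_k}(\x)\big],\qquad H_k=\langle V_k,\Pi_kV_k\rangle\ge\|\Pi_kV_k\|^2 .
\]

\emph{Step 2: one step.} Let $\zeta$ be the first $k$ with $\|\Theta_k\|>T$, or $n$ if there is none. By \eqref{eq:crude} and Lemma~\ref{lem:balance},
\begin{equation}\label{eq:bal}
|a_{i,k}|\le|\uu_{i,k}|+|a_{i,0}|\qquad(k\le\zeta).
\end{equation}
Let $k<\zeta$. Consider a neuron $(a,\uu)$ at time $k$ and the increment $\vv$ of $\uu$. By \eqref{eq:bal} we have $|a|\le2m/\delta$, so
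\[
|\vv|\le\eta_kT^2|a|\le2T^{-81}m .
\]
By \eqref{eq:psi}, the increment $\tilde\vv=\psi_i(\uu+\vv)-\psi_i(\uu)$ therefore satisfies
\[
|\tilde\vv-\psi_i'(\uu)\vv|\le CT^{-81}|\vv|,\qquad |\tilde\vv|\le|\vv|\min\{1,6(|\uu|+|\vv|)/m\}.
\]
We also have $\|f_k-\tilde f_k\|_\infty\le\delta T^2=T^{-13}$. Since $\psi_i$ preserves signs, $\|\nabla f_{\Theta_k}(\x)-\nabla f_{\tilde\Theta_k}(\x)\|\le\delta T$. It follows that
\begin{equation}\label{eq:step}
\tilde\Theta_{k+1}-\tilde\Theta_k=\eta_k\big(\Pi_kV_k+\xi_k+O(T^{-12})\big),\qquad
\xi_k=\Pi_k\big(\tilde e_k\nabla f_{\tilde\Theta_k}(\x_k)-V_k\big).
\end{equation}
Here $\E[\xi_k\mid\F_k]=0$, $\|V_k\|\le T^3$ and $\|\xi_k\|\le2T^3$.

The function $\Rem(\psi_i(\uu),\tilde\vv)$ vanishes outside the set $X$ that Lemma~\ref{lem:linear} associates with $(\uu,\vv)$. By \eqref{eq:gates},
\[
\|\Rem(\psi_i(\uu),\tilde\vv)\|_2\le A|\vv|\Big(\frac{6(|\uu|+|\vv|)}{m}\min\Big\{1,\frac{|\vv|}{|\uu|}\Big\}\Big)^{1/4}
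\le2A|\vv|\Big(\frac{|\vv|}{m}\Big)^{1/4}\le2A\eta_kT^{-18}|a| .
\]
So the linearization error \eqref{eq:linear} of $\tilde f_{k+1}-\tilde f_k$ is $O(\eta_kT^{-15})$. For any two functions $f,f'$ we have
\begin{equation}\label{eq:quadratic}
R(f')-R(f)=-\langle y-f,f'-f\rangle_2+\tfrac12\|f'-f\|_2^2 .
\end{equation}
Using this with \eqref{eq:step} and $\|\tilde f_{k+1}-\tilde f_k\|_\infty\le2\eta_kT^4$, we get
\begin{equation}\label{eq:descent}
R(\tilde f_{k+1})-R(\tilde f_k)=-\eta_kH_k-\eta_k\langle V_k,\xi_k\rangle+O(\eta_kT^{-9}).
\end{equation}

\emph{Step 3: summation.} Consider the three martingales, stopped at $\zeta$, with increments
\[
\eta_k\xi_k,\qquad \eta_k\langle V_k,\xi_k\rangle,\qquad \eta_k\big(e_kf_k(\x_k)-\langle r_k,f_k\rangle_2\big).
\]
The increments have norm at most $2\eta_kT^6$, so the second moments are $O(T^{-85})$. Let $\mathcal G$ be the event that all three martingales have norm at most $T^{-8}$ at all times. Doob's inequality gives $\Prob(\mathcal G)\ge1-1/T$. On $\mathcal G$, for $j\le k\le\zeta$,
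\begin{align}
R(\tilde f_k)-R(\tilde f_j)&=-\sum_{j\le l<k}\eta_lH_l+O(T^{-8}),\label{eq:sumR}\\
\|\tilde\Theta_k-\tilde\Theta_j\|&\le\Big(\sum_{j\le l<k}\eta_l\Big)^{1/2}\Big(\sum_{j\le l<k}\eta_lH_l\Big)^{1/2}+O(T^{-8}).\label{eq:sumTheta}
\end{align}
Since $R(f_0)\le2$, \eqref{eq:sumR} gives $\sum_{l<\zeta}\eta_lH_l\le3$ and $\|\tilde r_k\|_2\le5/2$. Then \eqref{eq:sumTheta} gives $\|\Theta_k\|\le2\sqrt d+\sqrt{6T}+1\le3\sqrt T$ for $k\le\zeta$. Hence $\zeta=n$, and part 1 follows from \eqref{eq:sumR} and $\|f_k-\tilde f_k\|_\infty\le T^{-13}$. Part 2 follows by summing
\[
\|\Theta_{k+1}\|^2-\|\Theta_k\|^2=4\eta_ke_kf_k(\x_k)+O(\eta_k^2T^6)
\]
and using $\|\Theta_0\|^2\le4d$ and the bound on the third martingale.

\emph{Step 4: quiet windows.} At most $3T/\ell^2$ windows have $\sum_{k\in I}\eta_kH_k>\ell^2/T$. We show that every other window $I$ is quiet. It contains a step $j$ with $H_j\le1$. Let $k\in I$ and $\Delta=\tilde\Theta_k-\tilde\Theta_j=(a_i',\vv_i)_i$. By \eqref{eq:sumR} and \eqref{eq:sumTheta},
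\[
|R(\tilde f_k)-R(\tilde f_j)|\le2\ell^{-18},\qquad \|\Delta\|\le2\ell^{-17/2}.
\]
The $\uu_i$ component of $V_j$ has norm at most $3|a_{i,j}|$. By \eqref{eq:psi} and \eqref{eq:bal}, the $i$th component of $V_j-\Pi_jV_j$ has norm at most $3|a_{i,j}|\delta_i/m_i(\uu_{i,j})\le6|a_{i,0}|$. Hence $\|V_j\|\le1+12\sqrt d$.

Put $\tilde\uu_i=\psi_i(\uu_{i,j})$. By \eqref{eq:bal}, $|a_{i,j}|\le|\tilde\uu_i|+2|a_{i,0}|$. Lemma~\ref{lem:linear} then gives
\[
|a_{i,j}|\,\|\Rem(\tilde\uu_i,\vv_i)\|_2\le A\big(|\tilde\uu_i|^{3/4}|\vv_i|^{5/4}+2|a_{i,0}||\vv_i|\big).
\]
We average over $i$ and apply H\"older's inequality, \eqref{eq:linear} and \eqref{eq:quadratic}:
\[
\tfrac12\|\tilde f_k-\tilde f_j\|_2^2\le2\ell^{-18}+\|V_j\|\|\Delta\|+3\Big(\|\Delta\|^2+A\|\tilde\Theta_j\|^{3/4}\|\Delta\|^{5/4}+4A\sqrt d\,\|\Delta\|\Big).
\]
Since $\|\tilde\Theta_j\|\le3\ell^{10}$, the product $\|\tilde\Theta_j\|^{3/4}\|\Delta\|^{5/4}$ is $O(\ell^{-25/8})$. By \eqref{eq:large}, the right side is $O(\ell^{-11/4})$. Applying this to $k$ and to $s$ gives $\|f_k-f_s\|_2=O(\ell^{-11/8})\le1/\ell$. The other conditions for a quiet window hold by part 1.
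\end{proof}

\section{Growth of a Single Neuron}\label{app:growth}

Fix a window $I=\{s,\dots,t-1\}$. Its \emph{opening steps} are its first $\lfloor T^4\rfloor$ steps. The correlation of a neuron with the residual at time $s$ is
\[
g(\uu)=\langle r_s,\sigma(\uu^T\xb)\rangle_2 .
\]
This function is positively homogeneous and $\|r_s\|_2$-Lipschitz. Let $\gamma\in[\ell^{-1/2},1]$, and put $\varepsilon=(c_2\gamma^3/A)^4$. The small absolute constant $c_2$ is chosen in the next proof.

\begin{definition}
A neuron $(a,\uu)$ is \emph{ready} if
\[
|a|\ge\tfrac12,\qquad \eta|a|/\varepsilon\le|\uu|\le|a|/2,\qquad \mathrm{sign}(a)\,g(\uu)\ge\gamma|\uu| .
\]
A time $p$ is \emph{admissible} if $p-1$ is an opening step and, for the cyclic schedule, also a long step. A \emph{revival} occurs in $I$ if at least $n^{-9D}N$ neurons are ready at some admissible time.
\end{definition}

\begin{lemma}\label{lem:growth}
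Suppose that a given neuron is ready at an admissible time $p$. Conditionally on $\F_p$, with probability at least $1/2$, either $I$ is not quiet or this neuron satisfies $|\uu_t|\ge e^{\sqrt\ell/10}/n$.
\end{lemma}

\begin{proof}
We may assume $\|r_s\|_2\le3$, since otherwise $I$ is not quiet. We treat $a_p>0$. The other case follows by changing the signs of $a_k$, $r_k$ and $e_k$.

\emph{Step 1: one step.} For $\uu\ne0$ put
\[
\hat\uu=\uu/|\uu|,\qquad \lambda(\uu)=g(\hat\uu),\qquad \nabla g(\uu)=\E_{\x,y}\big[r_s\one[\uu^T\xb>0]\,\xb\big].
\]
Then $|\nabla g|\le3$ and $\hat\uu^T\nabla g(\uu)=\lambda(\uu)$. Let $\nabla^\perp g=\nabla g-\lambda\hat\uu$ be the tangential part. Suppose that $\nu=|\vv|/|\uu|\le1/2$. Lemma~\ref{lem:linear} gives $|g(\uu+\vv)-g(\uu)-\vv^T\nabla g(\uu)|\le3A|\uu|\nu^{5/4}$, and $|\uu|/|\uu+\vv|=1-\hat\uu^T\vv/|\uu|+O(\nu^2)$.

Define the relative step size $\mu_k=\eta_ka_k/|\uu_k|$ and the vector $Z_k=e_k\one[\uu_k^T\xb_k>0]\,\xb_k$, so that $\uu_{k+1}=\uu_k+\mu_k|\uu_k|Z_k$. Whenever $\mu_k>0$ and $\mu_k|e_k|\le1/2$, the expansions above give
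\begin{align}
\lambda(\uu_{k+1})&\ge\lambda(\uu_k)+\mu_kZ_k^T\nabla^\perp g(\uu_k)-C_*A(\mu_k|e_k|)^{5/4},\label{eq:lambda}\\
\log|\uu_{k+1}|&\ge\log|\uu_k|+\mu_kZ_k^T\hat\uu_k-C_*A(\mu_k|e_k|)^{5/4},\label{eq:log}
\end{align}
with an absolute constant $C_*\ge1$. If $\|f_k-f_s\|_2\le1/\ell$, then $\E[e_k^2\mid\F_k]\le16$ and $\E[Z_k\mid\F_k]$ is within $1/\ell$ of $\nabla g(\uu_k)$. Hence
\begin{equation}\label{eq:drift}
\begin{aligned}
\E[Z_k^T\nabla^\perp g(\uu_k)\mid\F_k]&\ge|\nabla^\perp g(\uu_k)|^2-|\nabla^\perp g(\uu_k)|/\ell\ge-\ell^{-2},\\
\E[Z_k^T\hat\uu_k\mid\F_k]&\ge\lambda(\uu_k)-1/\ell .
\end{aligned}
\end{equation}

\emph{Step 2: the noise.} Let $\omega=c_1\gamma^2/A$, with $c_1$ a small absolute constant. Let $\zeta$ be the first $k\ge p$ at which one of the following occurs:
\begin{enumerate}
\item[(i)] $k=t$;
\item[(ii)] $\|f_k-f_s\|_2>1/\ell$ or $\|\Theta_k\|>T$;
\item[(iii)] $a_k\le0$, or $\uu_k=0$, or $\sum_{j=p}^k\mu_j^{5/4}>\omega$.
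\end{enumerate}
This is a stopping time, and $\mu_k\le1$ for $p\le k<\zeta$. Given $\F_p$, the sum $\sum_{p\le k<\zeta}(\mu_k|e_k|)^{5/4}$ has mean at most $6\omega$. Centering the linear terms in \eqref{eq:lambda} and \eqref{eq:log} gives two martingales. Stopped at $\zeta$, each has second moment at most $144\omega$. Choose $c_1$ small enough. By Markov's and Doob's inequalities, with conditional probability at least $1/2$, both martingales stay in $[-\gamma/8,\gamma/8]$ and
\[
C_*A\sum_{p\le k<\zeta}(\mu_k|e_k|)^{5/4}\le\gamma/8 .
\]
We work on this event. It implies $\mu_k|e_k|\le1/2$ for $p\le k<\zeta$, so \eqref{eq:lambda} and \eqref{eq:log} apply.

\emph{Step 3: growth.} Let $\tau_k=\sum_{p\le j<k}\mu_j$. Let $\zeta'$ be the minimum of $\zeta$ and the first $k$ with $\tau_k>4\ell$. For $p\le k\le\zeta'$ we have $\tau_k\le5\ell$, so \eqref{eq:lambda} and \eqref{eq:drift} give
\[
\lambda(\uu_k)\ge\gamma-5/\ell-\gamma/4\ge\gamma/2+1/\ell .
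\]
Then \eqref{eq:log} and \eqref{eq:drift} give
\begin{equation}\label{eq:grow}
|\uu_k|\ge\tfrac12\,e^{\gamma(\tau_k-\tau_j)/2}\,|\uu_j|\qquad(p\le j\le k\le\zeta').
\end{equation}
By Lemma~\ref{lem:balance}, $a_j^2\le|\uu_j|^2+a_p^2\le4|\uu_k|^2+a_p^2$ in the same range. The lower bound in that lemma, together with $\sum_{p\le j<k}\eta_j^2e_j^2\le2T^{-93}$, now gives
\[
a_k^2\ge|\uu_k|^2+\tfrac34a_p^2-2T^{-93}\big(4|\uu_k|^2+a_p^2\big)\ge\tfrac14\big(|\uu_k|+a_p\big)^2 .
\]
For $k<\zeta'$ it follows that $|a_{k+1}-a_k|\le\bar\eta T^2|\uu_k|<|a_k|$, so $a_k$ stays positive up to time $\zeta'$. Thus
\begin{equation}\label{eq:mu}
\tfrac12\eta_k\big(1+a_p/|\uu_k|\big)\le\mu_k\le\eta_k\big(1+a_p/|\uu_k|\big)\qquad(p\le k\le\zeta',\ k<t).
\end{equation}
Readiness gives $|\uu_p|\ge a_p/n$. So once $\tau_k\ge\ell/2$, \eqref{eq:grow} gives $|\uu_k|\ge2a_p$, and then $\mu_k\le\frac32\eta_k$. Hence $\tau_{\zeta'}\le\ell/2+1+3\ell\le4\ell$. This shows that $\zeta'=\zeta$.

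\emph{Step 4: condition (iii) does not occur before time $t$.} Suppose $\zeta<t$, and let $p\le k\le\zeta$. We already know that $a_k>0$ and $\uu_k\ne0$. If $k$ is an ordinary step, then \eqref{eq:grow}, \eqref{eq:mu} and readiness give $\mu_k\le\eta+2\varepsilon e^{-\gamma\tau_k/2}$. If $k$ is a long step, then $k-p\ge T^2/2$, because $p$ is admissible. By \eqref{eq:grow} and \eqref{eq:mu},
\[
4\ell\ge\tau_k\ge(k-p)\frac{\eta a_p}{4|\uu_k|},\qquad\text{and so}\qquad \mu_k\le\bar\eta+32\ell/T .
\]
In both cases $\mu_k\le\ell^{-16}+2\varepsilon e^{-\gamma\tau_k/2}\le1$. Comparing a sum with an integral, we obtain
\[
\sum_{k=p}^{\zeta}\mu_k^{5/4}\le5\ell\cdot\ell^{-4}+(2\varepsilon)^{1/4}\sum_{k=p}^{\zeta}\mu_ke^{-\gamma\tau_k/8}\le5\ell^{-3}+\frac{12\,\varepsilon^{1/4}}{\gamma}.
\]
With $c_2=c_1/24$ the last term equals $\omega/2$, and $5\ell^{-3}\le\omega/2$ by \eqref{eq:large}. So (iii) does not occur at $\zeta$.

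If $I$ is quiet, then (ii) does not occur before $t$ either, and so $\zeta=t$. By \eqref{eq:mu}, $\tau_t\ge\frac12\sum_{p\le k<t}\eta_k\ge\ell/5$. Since $|\uu_p|\ge\eta/2\ge2/n$ and $\gamma\ell\ge\sqrt\ell$, the claim follows from \eqref{eq:grow}.
\end{proof}

Revivals are therefore rare, and any property of the residual that causes a revival is rare too. The next lemma turns this into a bound on the risk.

\begin{lemma}\label{lem:reduction}
For each window $I$ let $\mathcal U_I\in\F_s$ be an event on which, given $\F_s$, a revival occurs in $I$ with probability at least $1/2$. Then with probability at least $1-C\ell^{-1/2}$, the event $\mathcal G$ holds and every square integrable $F(\x)$ satisfies
\[
R(f_n)\le R(F)+\max_{I:\ \mathcal U_I\ \mathrm{fails}}|\langle r_s,F\rangle_2|+C\ell^{-1/2}\big(1+\|F\|_2\big).
\]
\end{lemma}

\begin{proof}
Suppose that a revival occurs in $I$, first at time $p$. Let $Y$ be the fraction of the neurons ready at time $p$ for which the conclusion of Lemma~\ref{lem:growth} holds. Then $\E[Y\mid\F_p]\ge1/2$. If $I$ were quiet and $Y\ge1/4$, we would have
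\[
T^2\ge\|\Theta_t\|^2\ge\tfrac14\,n^{-9D-2}e^{\sqrt\ell/5}.
\]
This is false, because $D\log n=O(\ell^{1/4}\log\ell)$. So $Y<1/4$ whenever $I$ is quiet. Hence, given $\F_p$, the window is not quiet with probability at least $1/4$. It follows that
\[
\Prob(\mathcal U_I)\le2\,\Prob(\text{revival in }I)\le8\,\Prob(I\text{ is not quiet}).
\]

Call $I$ exceptional if it is not quiet or $\mathcal U_I$ holds. By Lemma~\ref{lem:trajectory}, the expected number of exceptional windows is at most $9(3T/\ell^2+W/T)=O(W/\ell)$. So with probability at least $1-C\ell^{-1/2}$, the event $\mathcal G$ holds and at most $W\ell^{-1/2}$ windows are exceptional.

By \eqref{eq:quadratic}, $R(f_k)-R(F)\le\langle r_k,F\rangle_2-\langle r_k,f_k\rangle_2$. We average over $k$ with weights proportional to $\eta_k$. Parts 1 and 2 of Lemma~\ref{lem:trajectory} give
\[
R(f_n)-R(F)\le\frac{\sum_k\eta_k\langle r_k,F\rangle_2}{\sum_k\eta_k}+\frac{2d+1}{T}.
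\]
Each window has weight at most $2/W$. In an exceptional window we use $\langle r_k,F\rangle_2\le3\|F\|_2$. In any other window we use $\langle r_k,F\rangle_2\le|\langle r_s,F\rangle_2|+\|F\|_2/\ell$.
\end{proof}

\section{Dormant Neurons}\label{app:dormant}

We now produce revivals. Call the window $I$ \emph{regular} if $\|r_s\|_2\le3$ and $\|\Theta_s\|\le T/2$. This event belongs to $\F_s$, and on $\mathcal G$ every window is regular. In a regular window, \eqref{eq:crude} shows that $\|\Theta_k-\Theta_s\|\le T^{-91}$ and $\|f_k-f_s\|_\infty\le T^{-90}\le\gamma$ at all opening steps, whatever the samples are. So for a sign $\varsigma\in\{\pm1\}$ and an opening step $k$,
\begin{equation}\label{eq:error}
2\gamma\le\varsigma\,r_s(\x_k,y_k)\le1/\gamma\quad\Longrightarrow\quad\gamma\le\varsigma e_k\le2/\gamma .
\end{equation}

\subsection{Neurons centered at a sample}

\begin{lemma}\label{lem:cap}
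Assume one of the following:
\begin{enumerate}
\item[(a)] the schedule is cyclic and $\gamma=\ell^{-1/2}$;
\item[(b)] the schedule is constant, $\gamma\in(0,1]$, and $n$ is large enough in terms of $\gamma$, $A$ and $d$.
\end{enumerate}
If $I$ is regular and $\Gamma(r_s)\ge100\gamma$, then given $\F_s$ a revival occurs in $I$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: useful samples.} Write $r=r_s$. The function $\mathcal E_r$ is $9$-Lipschitz, so $\mathcal E_r(h)\ge90\gamma$ for some $h\in[\gamma,2-\gamma]$. Put
\[
\xu=(\x,-1)/\sqrt2,\qquad \uu_\x=(\x,h-1)/\sqrt2=(1-h/2)\,\xu+(h/2)\,\xb .
\]
Then $1/\sqrt2\le|\uu_\x|\le1$, $|g(\uu_\x)|\le3$, and $\E[r\,g(\uu_\x)]=\mathcal E_r(h)/2\ge45\gamma$. The regions $\{|r|<2\gamma\}$, $\{|g(\uu_\x)|<2\gamma\}$ and $\{|r|>1/\gamma\}$ contribute at most $6\gamma$, $6\gamma$ and $27\gamma$ to $\E|r\,g(\uu_\x)|$. Outside them, $|r\,g(\uu_\x)|\le3/\gamma$. Hence for some sign $\varsigma$ the set
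\[
\mathcal S=\big\{(\x,y):\ 2\gamma\le\varsigma\,r(\x,y)\le1/\gamma,\ \ \varsigma\,g(\uu_\x)\ge2\gamma\big\}
\]
has probability at least $\gamma^2$.

\emph{Step 2: a trigger.} In case (a) let $J=1$ and $\eta'=\bar\eta$. In case (b) let $J=\lceil4/(\gamma\varepsilon)\rceil$ and $\eta'=\eta$. In case (a) we have $\varepsilon\ge c_2^4\ell^{-7}$, so in both cases
\begin{equation}\label{eq:push}
J\eta'\gamma\ge4\eta/\varepsilon .
\end{equation}
Let $\vartheta=\gamma^2/(100J)$. A \emph{trigger} is a run of opening steps $k,\dots,k+J-1$ of size $\eta'$ whose samples lie in $\mathcal S$ and satisfy $|\x_j-\x_k|\le\vartheta$.

A trigger exists with conditional probability at least $3/4$. In case (a), there are at least $T^2/4$ long opening steps, and each is a trigger independently with probability at least $\gamma^2$. In case (b), cover the sphere by $M=M(\vartheta,d)$ sets of diameter at most $\vartheta$. For one of these sets, a sample lies in $\mathcal S$ and has its input in that set with probability at least $\gamma^2/M$. Each of $\lfloor T^4/J\rfloor$ disjoint runs is thus a trigger independently with probability at least $(\gamma^2/M)^J$, which does not depend on $n$.

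Let $\rho=n^{-6}$. Assumption~\ref{as:slab}, applied to $\xu_j$, gives $\Prob(\x_j^T\x_k>1-4\rho\mid\F_k)\le A\sqrt{2\rho}$ for $j<k$. So with conditional probability at least $1-2A/n\ge3/4$,
\begin{equation}\label{eq:separated}
\x_j^T\x_k\le1-4\rho\qquad\text{for all opening steps $k$ and all $j<k$}.
\end{equation}
It remains to show that a trigger and \eqref{eq:separated} together imply a revival.

\emph{Step 3: the neurons that wake up.} Let the trigger start at step $k$, and let $p=k+J$. This time is admissible. Put
\[
\Sigma=\eta'\sum_{k\le j<p}|e_j|,\qquad \Lambda=\frac{2-h}{h}\,\Sigma,\qquad \uu^*=\Lambda(\xu_k+\rho\,\xb_k).
\]
By \eqref{eq:error}, $J\eta'\gamma\le\Sigma\le2J\eta'/\gamma\le\gamma/1000$. Therefore $1/n\le\gamma\Sigma/2\le\Lambda\le2\Sigma/\gamma\le1/500$. Lemma~\ref{lem:init} holds for all balls simultaneously, so at least $n^{-9D}N$ initial neurons lie within distance $n^{-8}\le\Lambda\rho/2$ of $(\varsigma,\uu^*)$. We claim that each such neuron $(a_0,\uu_0)$ is ready at time $p$.

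By \eqref{eq:separated}, $\xb_j^T\uu^*\le-\Lambda\rho$ for all $j<k$, while $\xb_k^T\uu^*=\Lambda\rho$. So the neuron does not move before step $k$, and it is active at step $k$. By induction on $j$, for $k\le j\le p$,
\[
|\uu_j|\le2\Lambda+2\Sigma\le1/100,\qquad |a_j-\varsigma|\le n^{-8}+\Sigma/100\le\gamma/100 .
\]
In particular $a_je_j>0$ for $k\le j<p$.

The neuron is also active at each step $j$ with $k<j<p$, which concerns only case (b). Indeed, $\xb_k^T\xb_j\ge1/2$ and $\xu_k^T\xb_j\ge-\vartheta^2/4$, so
\[
\uu_0^T\xb_j\ge-\Lambda\vartheta^2/4\ge-J\eta\vartheta^2/\gamma^2>-\eta\gamma/4 .
\]
Step $k$ adds at least $\eta\gamma/4$ to this inner product. The intermediate steps add nonnegative amounts, since $\xb_l^T\xb_j\ge0$ for all $l$.

Consequently $\uu_p=\uu_0+\eta'\sum_{k\le j<p}|e_j||a_j|\,\xb_j$. The choice of $\Lambda$ gives $\Lambda\xu_k+\Sigma\xb_k=(2\Sigma/h)\,\uu_{\x_k}$, and so
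\[
\big|\uu_p-(2\Sigma/h)\,\uu_{\x_k}\big|\le2\Lambda\rho+\Sigma(\gamma/100+\vartheta)\le\gamma\Sigma/20 .
\]
Since $2\Sigma/h\ge\Sigma$ and $g$ is $3$-Lipschitz, we conclude that
\[
\Sigma/2\le|\uu_p|\le1.05\,(2\Sigma/h),\qquad \varsigma\,g(\uu_p)\ge1.85\,\gamma\,(2\Sigma/h)\ge\gamma|\uu_p| .
\]
Finally, \eqref{eq:push} gives $|\uu_p|\ge2\eta/\varepsilon\ge\eta|a_p|/\varepsilon$, and $|\uu_p|\le1/100\le|a_p|/2$. So the neuron is ready.
\end{proof}

\subsection{Neurons in a prescribed direction}

In this subsection $\x$ is uniform on $\Spdm$, the schedule is cyclic, $\gamma=\ell^{-1/2}$, and
\[
\kappa=\big(B+4\sqrt{\log n}\big)/\sqrt d\le1/5 .
\]
The standard bound on the measure of a spherical cap gives, for every unit vector $\w$,
\begin{equation}\label{eq:capbound}
\Prob(|\w^T\x|>\kappa)\le2e^{-d\kappa^2/2}\le2n^{-8}.
\end{equation}
Call $\w$ \emph{clear at time $s$} if $|\w^T\x_j|\le\kappa$ for all $j<s$.

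\begin{lemma}\label{lem:ridge}
Suppose that $I$ is regular and $\Gamma(r_s)<100\gamma$. Suppose also that for some unit vector $\w$ that is clear at time $s$, and some $|b|\le B$,
\[
\big|\langle r_s,\sigma(\sqrt d\,\w^T\x+b)\rangle_2\big|\ge30\kappa+40\sqrt{d\gamma}.
\]
Then given $\F_s$ a revival occurs in $I$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Write $r=r_s$ and $\uu^\circ=(\w,b/\sqrt d)/\sqrt2$. Then $|\uu^\circ|\le1$ and $\sigma(\sqrt d\,\w^T\x+b)=2\sqrt d\,\sigma(\xb^T\uu^\circ)$. So for some sign $\varsigma$,
\[
\varsigma\,g(\uu^\circ)\ge15\kappa/\sqrt d+20\sqrt\gamma .
\]
In particular $\E|r|\ge20\sqrt\gamma$. On the other hand, $(\E r)^2\le(\E r)^2+|\E[r\x]|^2=\mathcal E_r(2)<100\gamma$. Hence $\E\,\sigma(\varsigma r)\ge5\sqrt\gamma$. The regions $\{\varsigma r<2\gamma\}$ and $\{\varsigma r>1/\gamma\}$ contribute at most $2\gamma$ and $9\gamma$ to this expectation. So the set $\mathcal S=\{2\gamma\le\varsigma r\le1/\gamma\}$ has probability at least $\gamma(5\sqrt\gamma-11\gamma)\ge\gamma^2$.

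As in Lemma~\ref{lem:cap}, with conditional probability at least $3/4$ some long opening step $k$ has its sample in $\mathcal S$. By \eqref{eq:capbound} and a union bound, with conditional probability at least $3/4$ every opening step $k$ satisfies $|\w^T\x_j|\le\kappa$ for $j\le k$ and $|\x_k^T\x_j|\le\kappa$ for $j<k$. Suppose that both events occur, and take such a long step $k$. Put
\[
\Sigma=\bar\eta|e_k|,\qquad \beta=3\kappa+b/\sqrt d\in[2\kappa,4\kappa],\qquad \Lambda=\Sigma/\beta,\qquad
\uu^*=\frac{\Lambda}{\sqrt2}\,(\w+5\kappa\x_k,\,-3\kappa).
\]
By \eqref{eq:error}, $\bar\eta\gamma\le\Sigma\le\Lambda\le\sqrt d\,\bar\eta/\gamma\le1/100$. For $j<k$ we have
\[
\xb_j^T\uu^*\le\tfrac12\Lambda(\kappa+5\kappa^2-3\kappa)\le-\Lambda\kappa/2,\qquad\text{while}\qquad \xb_k^T\uu^*\ge\Lambda\kappa/2>n^{-8}.
\]
At least $n^{-9D}N$ neurons start within distance $n^{-8}$ of $(\varsigma,\uu^*)$, and each of them moves for the first time at step $k$. At time $p=k+1$ such a neuron satisfies $|a_p-\varsigma|\le1/2$ and $|\uu_p-\Lambda\uu'|\le2n^{-8}$, where
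\[
\uu'=\frac{\uu^*+\Sigma\xb_k}{\Lambda}=\uu^\circ+\frac{5\kappa+\beta}{\sqrt2}\,(\x_k,0).
\]
Since $\|\x_k^T\x\|_2=1/\sqrt d$, we have $|g(\uu')-g(\uu^\circ)|\le27\kappa/(2\sqrt d)$. Hence $\varsigma\,g(\uu')\ge20\sqrt\gamma$. Also $(1-9\kappa^2)/\sqrt2\le|\uu'|\le1+9\kappa/\sqrt2$, where the lower bound comes from the component along $(\w,0)$. Therefore
\[
\Lambda/3\le|\uu_p|\le3\Lambda\le|a_p|/2,\qquad \varsigma\,g(\uu_p)\ge3\gamma\Lambda\ge\gamma|\uu_p|,\qquad \frac{\eta|a_p|}{|\uu_p|}\le\frac{6}{T\gamma}\le\varepsilon .
\]
So all these neurons are ready at the admissible time $p$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
On the sphere $\kLap(\x,\z)=\varphi(\x^T\z)$, where $\varphi(t)=e^{-c\sqrt{2-2t}}$ is positive, increasing and convex on $[-1,1]$. Taylor's formula at $-1$ gives
\[
\varphi(t)=\varphi(-1)+\int_{(0,2]}\sigma(t-1+h)\,\pi(dh).
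\]
Here $\pi$ is the positive measure with density $\varphi''(1-h)$ and an atom of mass $\varphi'(-1)$ at $h=2$. The formula extends to $t=1$ by monotone convergence, so $\varphi(-1)+\int h\,\pi(dh)=1$. For $0<h_0\le1$, Taylor's formula at $1-h_0$ gives
\[
\int_{(0,h_0]}h\,\pi(dh)\le1-\varphi(1-h_0)\le c\sqrt{2h_0}.
\]
We use $\mathcal E_r(h)\le9h$ for $h\le h_0$ and $\mathcal E_r(h)\le100\gamma h/h_0$ for $h>h_0$. For the constant term we use $(\E r)^2\le\mathcal E_r(2)\le100\gamma$. This yields
\[
\big\|\E[r(\x,y)\,\kLap(\x,\cdot)]\big\|_{\HLap}^2=\varphi(-1)(\E r)^2+\int\mathcal E_r\,d\pi\le9c\sqrt{2h_0}+\frac{100\gamma}{h_0}.
\]
With $h_0=\gamma^{2/3}$ the right side is at most $100(1+c)\gamma^{1/3}$. The reproducing property and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:consistent} and~\ref{thm:laplace}]
Let $\mathcal U_I$ be the event that $I$ is regular and $\Gamma(r_s)\ge100\gamma$. In either case of Lemma~\ref{lem:cap}, these events satisfy the hypothesis of Lemma~\ref{lem:reduction}. On $\mathcal G$ every window is regular, so Lemma~\ref{lem:laplace} applies to $r_s$ whenever $\mathcal U_I$ fails. Note also that $\|F\|_2\le\|F\|_\infty\le\|F\|_{\HLap}$. Including the failure probability of Lemma~\ref{lem:init}, we find that with probability at least $1-C\ell^{-1/2}$, for all $F\in\HLap$,
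\begin{equation}\label{eq:final}
R(f_n)\le R(F)+10\sqrt{1+c}\;\gamma^{1/6}\|F\|_{\HLap}+C\ell^{-1/2}\big(1+\|F\|_{\HLap}\big).
\end{equation}

For the cyclic schedule, $\gamma^{1/6}=\ell^{-1/12}=n^{-1/24000}$. This proves Theorem~\ref{thm:laplace} for any fixed $\alpha<1/24000$, with $C_0$ large enough.

For the constant schedule, let $\epsilon>0$. Polynomials are dense in $C(\Spdm)$, and hence in $L^2$ of the input distribution. So some $F\in\HLap$ has $R(F)\le R(f^*)+\epsilon$. Fix $\gamma$ so that the second term on the right of \eqref{eq:final} is at most $\epsilon$. For all large $n$, both \eqref{eq:large} and case (b) of Lemma~\ref{lem:cap} apply. Hence $R(f_n)\le R(f^*)+3\epsilon$ with probability tending to one, which proves Theorem~\ref{thm:consistent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Since $A=O(\sqrt d)$, condition \eqref{eq:large} holds when $C_1$ is large. We must show that $R(f_n)\le R(F)+O(B\kappa)$. If $\kappa>1/5$, this follows from the bound $R(f_n)\le9/2$ on $\mathcal G$.

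Otherwise let $\mathcal U_I$ be the event that $I$ is regular and either $\Gamma(r_s)\ge100\gamma$, or the hypothesis of Lemma~\ref{lem:ridge} holds for one of the pairs $(\w_j,b_j)$. Lemmas~\ref{lem:cap} and~\ref{lem:ridge} allow us to apply Lemma~\ref{lem:reduction}. By \eqref{eq:capbound} and Markov's inequality, with probability at least $1-2/n$ the indices $j$ for which $\w_j$ is not clear at time $n$ have total weight $\sum|a_j^*|\le Bn^{-6}$. Each function $\sigma(\sqrt d\,\w_j^T\x+b_j)$ has $L^2$ norm at most $2B$. So on $\mathcal G$, whenever $\mathcal U_I$ fails,
\[
|\langle r_s,F\rangle_2|\le B\big(30\kappa+40\sqrt{d\gamma}\big)+6B^2n^{-6}.
\]
By \eqref{eq:large}, $\gamma=\ell^{-1/2}\le d^{-2}$, so the right side is $O(B\kappa)$. The term $\ell^{-1/2}(1+\|F\|_2)$ is also $O(B\kappa)$, because $\|F\|_2\le2B^2$. The total failure probability is $O(\ell^{-1/2})\le n^{-\alpha}$.
\end{proof}

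\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Here constants may depend on $d$ and $f^*$, and we take $c=1$. By Jackson's theorem on the sphere \cite{newman}, for each $q\ge1$ there is a polynomial $F$ of degree at most $q$ with $\|F-f^*\|_\infty=O(1/q)$. Then $R(F)-R(f^*)=\frac12\|F-f^*\|_2^2=O(q^{-2})$, and $\|F\|_{\HLap}=O(q^{d/2})$ by \eqref{eq:polynorm}. Apply Theorem~\ref{thm:laplace} with $q=\lceil n^{2\alpha/(d+4)}\rceil$. With $N=n^{10(d+2)}$, training takes $O(nNd)$ arithmetic operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Two-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on $\Real^m$ \cite[Theorem~1]{hornik}. We apply this to the activation $\sigma(t)-\sigma(t-1)$ and the standard Gaussian measure. For every $\epsilon>0$ we obtain a finite sum $\Psi(\z)=\sum_ja_j^*\sigma(\vv_j^T\z+b_j)$ whose squared $L^2$ distance from $\Phi$ is at most $\epsilon$. We may take $|\vv_j|=1$, because $\sigma$ is homogeneous and constants are combinations of such neurons.

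The function $F(\x)=\Psi(\sqrt d\,U\x)$ has the form required in Theorem~\ref{thm:ridge}, with $\w_j=U^T\vv_j$ and with $B$ independent of $d$. As $d\to\infty$, the vector $\sqrt d\,U\x$ converges in distribution to a standard Gaussian and has bounded fourth moments. So $\limsup R(F)\le\epsilon/2$. The error term in Theorem~\ref{thm:ridge} tends to zero, and $\epsilon$ was arbitrary.
\end{proof}

\end{document}
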